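# The limits of moment matching under adaptive corruption: sorted distributions and symmetric functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiao and Weissman showed that, on a large alphabet of size $S$, local moment matching estimates a distribution up to permutation from $n$ samples with $\ell_1$ error of order $\sqrt{S/(n\ln n)}$. We determine how much of the logarithmic gain any estimator can keep when an adversary inspects the sample and replaces a fraction $\eta$ of it. For large $n$ and $20n^{-1/3}\le\eta\le1/2$, the minimax risk has order
$$\eta+\Big(1\wedge\sqrt{\tfrac{S}{n\ln(e+S/(n\eta^2))}}\Big).$$
When also $S\le n\ln(1/\eta)$, we obtain the minimax rates for entropy and for power sums of order $\alpha\in(0,1)$.

We then find the worst-case cost of the adversary's adaptivity over all symmetric functionals, for small $\eta\ge n^{-1/4}$. Suppose a functional can be estimated from $n$ samples under oblivious contamination of rate $C\eta$, where $C$ is an absolute constant. Then a single plug-in estimator achieves twice that error from $4n\ln n\ln(1/\eta)$ samples corrupted adaptively at rate $\eta$. An explicit example shows that the order $n\ln n\ln(1/\eta)$ cannot be improved for any constant $C$.

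## 1 Introduction and Main Results

Let $P$ be a distribution with at most $S$ atoms, and let $P^<$ be the sorted vector of its probabilities. We wish to estimate $P^<$ in $\ell_1$, or a symmetric functional of $P$, from $n$ samples that an adversary has tampered with. We consider two adversaries of rate $\eta$.

- An *oblivious* adversary picks a finitely supported $P'$ with $\mathrm{TV}(P,P')\le\eta$, possibly using new symbols. We then receive independent samples from $P'$.
- An *adaptive* adversary inspects independent samples from $P$ and replaces at most $\eta n$ of them.

Three facts motivate the comparison.

1. For clean data and $n\gtrsim S/\ln S$, Han, Jiao and Weissman [HJW18] proved that the minimax sorted $\ell_1$ risk is of order $\sqrt{S/(n\ln n)}+\tilde\Theta(\sqrt{S/n}\wedge n^{-1/3})$. Their local moment matching (LMM) estimator can also be plugged into entropy and power sums, with the same replacement of $n$ by $n\ln n$.
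2. Their analysis pays for this gain by multiplying the sampling fluctuations by $n^\epsilon$. This is harmless for clean data on large alphabets, but it suggests that the gain is fragile.
3. The two adversaries are equally strong against an estimator of the labeled distribution, for which the risk is of order $\eta+\sqrt{S/n}$ when $n\ge S$. Any difference between them must therefore come from the sorting.

The sample complexity $S/\ln S$ for symmetric problems is due to Valiant and Valiant [VV11a], and the minimax rates for entropy and power sums to [WY16, JVHW15]. Estimators built from statistics that move by about $n^{\epsilon-1}$ when one sample changes appear in [ADOS17, HS21]. Such bounds give protection against a polynomially small fraction of corruptions, but they do not say whether more is possible. Han [H21] proved a limit of a different kind, which concerns plug-in estimators at accuracies below $n^{-1/3}$ on clean data.

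A separate literature compares the two adversaries. Answering a question of [BLMT22], Blanc and Valiant [BV25] showed that adaptivity can always be overcome, at the same rate $\eta$, with a sample size polynomial in $n$ and in the logarithm of the domain size. They also showed that some dependence on the domain size is necessary. Gaussian mean testing exhibits a polynomial separation [CHLLN23]. For symmetric problems, the closest precursor is P. Valiant's canonical tester [V11]. It shows that continuous symmetric properties can be tested from the frequent symbols alone, at a subpolynomial cost in sample size. We know of no earlier answer to the following question.

**Question 1.** *How much of the gain from $n$ to $n\ln n$ can be kept under adaptive corruption? Over all symmetric problems, how many more samples can an adaptive adversary force than an oblivious one?*

Our first theorem answers the first part.

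**Theorem 1.** *Let $n$ exceed an absolute constant, $S\ge2$ and $20n^{-1/3}\le\eta\le1/2$. Against adaptive adversaries of rate $\eta$,*
$$\inf_{\hat P}\ \sup_{P\in\mathcal M_S,\ \mathrm{adversary}}\mathbb E\|\hat P-P^<\|_1\asymp\eta+\left(1\wedge\sqrt{\frac{S}{n\ln(e+S/(n\eta^2))}}\right).$$
*The upper bound is attained without knowledge of $S$ or $\eta$.*

**Corollary 1.** *Let $S\to\infty$ and $\eta\to0$ with $\eta\ge20n^{-1/3}$. Consistent estimation of $P^<$ against adaptive adversaries is possible if and only if $n\gg S/\ln(1/\eta)$. Against oblivious adversaries, $n\gg S/\ln S$ suffices.*

For example, take $\sqrt n\le S\le n$, and let $\eta=\sqrt{S/(n\ln n)}$ be the clean minimax rate. An oblivious adversary costs only a constant factor. An adaptive adversary raises the risk to order $\sqrt{S/(n\ln\ln n)}$. No estimator keeps the rate of LMM unless $\eta$ is polynomially smaller than that rate.

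One might guess that the factor $\ln n$ is all that adaptivity can take away. The worst case is larger.

**Theorem 2 (Informal).** *Let $\eta\ge n^{-1/4}$ be small, and allow constant-factor losses in the corruption rate and in the error. The worst-case ratio of adaptive to oblivious sample size, over all symmetric estimation problems, is of order $\ln n\cdot\ln(1/\eta)$. The upper bound is attained by a plug-in estimator that does not depend on the functional.*

Section 2 constructs the estimator. Section 3 gives the rates for entropy and power sums, and the precise form of Theorem 2. Upper bounds are proved in Appendix A and lower bounds in Appendix B. Appendices C and D contain the supporting lemmas and their proofs.

*Notation.* $\mathcal M$ is the set of finitely supported distributions on $\mathbb N$, and $\mathcal M_S$ consists of those with at most $S$ atoms. Vectors are padded with zeros to a common length before sorting. A class or functional is *symmetric* if it is invariant under relabeling. We write $\mathsf{poi}_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Constants in $\lesssim,\gtrsim,\asymp$ are absolute, except that they may depend on the order $\alpha$ of a power sum.

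## 2 Estimator Construction

We identify the distance that an adaptive adversary can cross, relate it to the sorted $\ell_1$ distance, and then minimize it.

### 2.1 Sorted Distributions as Monotone Densities

For a finite nonnegative vector $P$, put $G_P(x)=|\{i:p_i>x\}|$ for $x\ge0$. For absolutely continuous $f$ with $f(0)=0$,
$$\|P^<-Q^<\|_1=\|G_P-G_Q\|_1,\qquad \sum_if(p_i)=\int_0^\infty G_Pf'.$$
For an integrable function or finite signed measure $D$ on $[0,\infty)$, let $\Pi_nD(k)=\int\mathsf{poi}_k(nx)D(dx)$ for $k\ge0$. The map $\Pi_n$ is an $\ell_1$ contraction. Define
$$d_n(P,Q)=\|\Pi_nG_P-\Pi_nG_Q\|_1\le\|P^<-Q^<\|_1.$$
Since $\Pi_nG_P(k)=n^{-1}\sum_i\mathbb P(\mathsf{Poi}(np_i)>k)$, its empirical counterpart is
$$T(k)=n^{-1}|\{i:X_i>k\}|,$$
where $X_i$ is the count of symbol $i$. Replacing one sample moves $T$ by at most $2/n$ in $\ell_1$.

**Lemma 1.** *For a clean sample from any $P\in\mathcal M$, we have $\mathbb E\|T-\Pi_nG_P\|_1\le5n^{-1/3}$.*

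Sampling noise therefore acts like corruption of rate $O(n^{-1/3})$. Above that level, $d_n$ decides which distributions can be told apart.

**Lemma 2.** *Let $F$ be a symmetric functional with values in a metric space. Suppose that $\eta\ge20n^{-1/3}$ and $d_n(P,Q)\le\eta/2$. Then every estimator errs by at least $\frac12\mathrm{dist}(F(P),F(Q))$ with probability at least $1/4$, for some relabeling of $P$ or $Q$ and some adaptive adversary of rate $\eta$.*

### 2.2 From Poisson Mixtures to Gaussian Smoothing

The next lemma supplies test functions for $d_n$. It rests on the classical representation of a noncentral chi-square variable as a Poisson mixture. A different comparison of the Poisson and Gaussian channels appears in [TP23].

**Lemma 3.** *Let $n>0$ and $Y\sim\mathcal N(0,1/(2n))$. Let $U$ be even, entire and real on $\mathbb R$, with $|U(t+iy)|\le B(y)$ and $\mathbb EB(Y)<\infty$. Then $U(\sqrt x)=\sum_ka_k\mathsf{poi}_k(nx)$ for real coefficients with $|a_k|\le\mathbb EB(Y)$. Hence, for finite nonnegative vectors $P,Q$,*
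$$\Big|\int(G_P-G_Q)(x)U(\sqrt x)\,dx\Big|\le\mathbb EB(Y)\cdot d_n(P,Q).$$

For $B(y)=e^{\omega|y|}$ we have $\mathbb EB(Y)\le2e^{\omega^2/(4n)}$. This leads to a reverse inequality between the two distances.

**Lemma 4.** *For $P,Q\in\mathcal M$ and $\omega>0$,*
$$\|P^<-Q^<\|_1\lesssim\sum_i\Big(p_i\wedge\frac{\sqrt{p_i}}\omega\Big)+e^{\omega^2/(4n)}d_n(P,Q).$$

### 2.3 Final Estimator

Fix a symmetric class $\mathcal P\subset\mathcal M$ containing $P$.

1. Compute the vector $T$ from the corrupted sample, and call it $\tilde T$.
2. Return $\hat P\in\mathcal P$ that minimizes $\|\Pi_nG_{\hat P}-\tilde T\|_1$ to within $1/n$.

This is a minimum distance estimator in the sense of Donoho and Liu [DL88]. It uses no degree, partition or sample splitting. We study only its statistical performance and make no claim about running time.

With $T$ denoting the clean statistic, the triangle inequality gives
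$$d_n(\hat P,P)\le4\eta+2\|T-\Pi_nG_P\|_1+1/n.\tag{1}$$

**Theorem 3.** *Take $\mathcal P=\mathcal M$. For all $P\in\mathcal M_S$, $\eta\ge0$ and $L\ge1$,*
$$\mathbb E\|\hat P^<-P^<\|_1\lesssim\sqrt{\frac S{nL}}+e^{L/4}n^{-1/3}+\begin{cases}\eta&\text{(oblivious)},\\ e^{L/4}\eta&\text{(adaptive)}.\end{cases}$$

The choice $L=4\epsilon\ln n$ reproduces the factor $n^\epsilon$ of [HJW18]. Theorem 1 shows that an exponential amplification of adaptive corruptions is unavoidable.

## 3 Applications in Symmetric Functional Estimation

We begin with $H(P)=\sum_ip_i\ln(1/p_i)$ and $F_\alpha(P)=\sum_ip_i^\alpha$, where $0<\alpha<1$.

**Theorem 4.** *Assume the conditions of Theorem 1 and $S\le n\ln(1/\eta)$. Put $L=\ln(e+S/(n\eta))$. The minimax expected absolute errors over $\mathcal M_S$, against adaptive adversaries of rate $\eta$, have orders*
$$\frac S{nL}+\eta\ln\frac S\eta\quad\text{for }H,\qquad\qquad\frac S{(nL)^\alpha}+S^{1-\alpha}\eta^\alpha\quad\text{for }F_\alpha.$$
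*They are attained by plugging in $\hat P$ with $\mathcal P=\mathcal M_S$.*

The general theorem requires neither additivity nor continuity. Call an estimator *$\epsilon$-accurate* if its error is at most $\epsilon$ with probability at least $0.9$, for every $P\in\mathcal P$ and every adversary of the stated kind.

**Theorem 5.**

*(a) There is an absolute constant $C$ with the following property. Let $n^{-1/4}\le\eta\le1/C$ and $N\ge4n\ln n\ln(1/\eta)$. Let $F$ be a symmetric functional on a symmetric class $\mathcal P\subset\mathcal M$, with values in a metric space. Suppose some estimator is $\epsilon$-accurate from $n$ samples against oblivious adversaries of rate $C\eta$. Then $F(\hat P)$ is $2\epsilon$-accurate from $N$ samples against adaptive adversaries of rate $\eta$.*

*(b) For every $A\ge1$ there is $c>0$ such that, whenever $n^{-1/4}\le\eta\le c$, there are $P,Q\in\mathcal M$ with both of the following properties.*

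- *Relabelings of $P$ can be distinguished from relabelings of $Q$ with probability $0.9$, from $n$ samples, against oblivious adversaries of rate $A\eta$.*
- *This is impossible from $N$ samples against adaptive adversaries of rate $\eta$, for every $n\le N\le cn\ln n\ln(1/\eta)$.*

Part (a) uses the duality between indistinguishable pairs and linear estimators, an idea from [VV11b, PW19]. Under oblivious contamination, the dual object is a Poisson expectation $g$ lying between two Lipschitz functions. The function $g$ need not be Lipschitz itself. The main step replaces it by a function that Lemma 3 controls.

**Lemma 5.** *Let $n\ge e^{16}$, $0<\eta\le e^{-2}$ and $N\ge4n\ln n\ln(1/\eta)$. Let $g(x)=\sum_{k\ge1}h_k\mathsf{poi}_k(2nx)$ with $h_k\in[-1,1]$. Suppose that $f_1\le g\le f_2$ on $[0,\infty)$, where $f_1,f_2$ are $1$-Lipschitz and vanish at $0$. Then, for finite nonnegative vectors $P,Q$ of mass at most one,*
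$$\sum_if_1(p_i)-\sum_if_2(q_i)\lesssim d_N(P,Q)+\eta.$$

Part (b) exploits exactly the failure of $g$ to be Lipschitz. It uses $g(x)\approx x\cos\sqrt{mx}$ with $m\asymp n\ln n$, on distributions whose probabilities are all at most $1/m$. The slope of $g$ is large only far from these probabilities. An oblivious adversary must pay to move mass that far, whereas an adaptive adversary can imitate the effect by editing counts.

## Appendix A. Estimator Analysis

Throughout the appendices, $\psi(z)=\big(\frac{\sin(z/4)}{z/4}\big)^4$. This function is even, entire and nonnegative on $\mathbb R$. It satisfies $\psi(0)=1$ and $|\psi(t+iy)|\lesssim e^{|y|}/(1+t^4)$.

### A.1 The Sorted Distribution

Apply Lemma 4 with $\omega^2=nL$. Its first term is at most $\sqrt{S/(nL)}$, so (1) and Lemma 1 give the adaptive case of Theorem 3.

In the oblivious case the sample is a clean sample from $P'$. Apply the same argument to $P'$ with $\eta=0$. Then use $\|P-P'\|_1\le2\eta$ and the fact that $p\mapsto p\wedge(\sqrt p/\omega)$ is $1$-Lipschitz.

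For Theorem 1, put $y=S/(n\eta^2)$ and $L=\ln(e+y)$. Then
$$\eta e^{L/4}\lesssim\eta\big(1+\sqrt{y/L}\big)=\eta+\sqrt{S/(nL)}.$$
The loss is also at most $2$, which proves the upper bound.

For Corollary 1, the function $s\mapsto s/\ln(e+s/\eta^2)$ is increasing. At $s=\delta\ln(1/\eta)$ it tends to $\delta/2$ as $\eta\to0$, for each fixed $\delta>0$. The adaptive claim therefore follows from Theorem 1. The oblivious claim is Theorem 3 with $L=\ln n$.

### A.2 Entropy and Power Sums

Put $\Delta(v)=\int(G_P-G_{\hat P})(x)\psi(v\sqrt x)\,dx$. Rescaling and Frullani's formula give
$$x^{\alpha-1}=c_\alpha\int_0^\infty\psi(v\sqrt x)v^{1-2\alpha}dv,\qquad\ln\frac1x=2\int_0^\infty\big(\psi(v\sqrt x)-\psi(v)\big)\frac{dv}v.$$
Since $\int(G_P-G_{\hat P})=0$, the plug-in error is at most a constant times
$$\int_0^\infty|\Delta(v)|v^{1-2\alpha}dv,$$
where $\alpha=1$ stands for entropy. We have three bounds:
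$$|\Delta(v)|\lesssim v^2,\qquad\mathbb E|\Delta(v)|\lesssim\eta e^{v^2/(4n)},\qquad|\Delta(v)|\lesssim S/v^2.$$
The first follows from $|\psi(t)-1|\lesssim t^2$. The second follows from Lemmas 1 and 3 and (1). The third follows from $|G_P-G_{\hat P}|\le S$.

Let $v_1^2=(S/\eta)\wedge nL$, with $L$ as in Theorem 4. Considering $S\le n\eta$ and $S>n\eta$ separately shows that $\eta e^{L/4}\lesssim S/v_1^2$.

For $\alpha<1$, split the integral at $v_1$. The risk is at most a constant times
$$\eta e^{L/4}v_1^{2-2\alpha}+Sv_1^{-2\alpha}\lesssim S^{1-\alpha}\eta^\alpha+S/(nL)^\alpha.$$

For entropy, split at $\sqrt\eta$ and $v_1$, and use $\int_0^{v_1}(e^{v^2/(4n)}-1)\,dv/v\le e^{L/4}$. The risk is at most a constant times
$$\eta+\eta\ln(v_1/\sqrt\eta)+S/v_1^2\lesssim\eta\ln(S/\eta)+S/(nL).$$

### A.3 Arbitrary Functionals: Proof of Theorem 5(a)

The hypotheses force $n\ge C^4$, so we may take $n$ large. By (1), Lemma 1 and Markov's inequality, $d_N(\hat P,P)\le5\eta$ with probability $1-O(n^{-1/12})$. It suffices to prove that, for $P,Q\in\mathcal P$,
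$$d_N(P,Q)\le5\eta\quad\Longrightarrow\quad\mathrm{dist}(F(P),F(Q))\le2\epsilon.$$

**Step 1: removing heavy symbols.** Sort $P$ and $Q$ in the same order. Inequality (7) in Appendix D gives
$$\sum_i|p_i\vee\eta^2-q_i\vee\eta^2|=\int_{\eta^2}^\infty|G_P-G_Q|\lesssim\eta+\frac1{\eta\sqrt N}\lesssim\eta.$$
Call $i$ heavy if $p_i\vee q_i>2\eta^2$. For such $i$, the difference $|p_i-q_i|$ is at most twice the corresponding summand above. Thus $\sum_{i\text{ heavy}}|p_i-q_i|\lesssim\eta$.

Let $P_0,Q_0$ consist of the remaining entries. These entries are at most $2\eta^2$, and $d_N(P_0,Q_0)\lesssim\eta$.

**Step 2: duality.** For a finitely supported nonnegative measure $\mu$ on $(0,\infty)$, put
$$G_\mu(x)=\mu((x,\infty)),\qquad\Phi_\mu(k)=\int\mathsf{poi}_k(2nx)\,\mu(dx)\quad(k\ge1).$$
We claim that there are such measures $\mu,\nu$ with
$$\|G_\mu-G_{P_0}\|_1+\|G_\nu-G_{Q_0}\|_1+\|\Phi_\mu-\Phi_\nu\|_1\lesssim\eta.\tag{2}$$
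The left side is the maximum of
$$\sum_{p\in P_0}f_1(p)-\sum_{q\in Q_0}f_2(q)+\int(g-f_1)\,d\mu+\int(f_2-g)\,d\nu.$$
Here $f_1,f_2$ range over $1$-Lipschitz functions vanishing at $0$, and $g(x)=\sum_{k\ge1}h_k\mathsf{poi}_k(2nx)$ with $|h_k|\le1$.

The triples $(f_1,f_2,h)$ form a convex set that is compact under pointwise convergence. The expression is continuous and affine in the triple, and affine in $(\mu,\nu)$. By Lemma 6 we may take the infimum over $(\mu,\nu)$ first. This infimum is $-\infty$ unless $f_1\le g\le f_2$, and in that case it is $O(\eta)$ by Lemma 5. This proves (2).

**Step 3: two oblivious adversaries.** Let $\Lambda_P$ consist of the heavy entries of $P$ and the points of a Poisson process of intensity $\mu$. Let $\Lambda_Q$ consist of the *same* heavy entries and the points of a Poisson process of intensity $\nu$.

The number of points of the first process above $x$ is $\mathsf{Poi}(G_\mu(x))$. The integral of its mean absolute deviation is at most
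$$\int_0^{2\eta^2}\sqrt{G_\mu}+2\int_{2\eta^2}^\infty G_\mu\lesssim\eta.$$
Here we used Cauchy–Schwarz, (2), and the vanishing of $G_{P_0}$ beyond $2\eta^2$. Hence $\mathbb E\|\Lambda_P^<-P^<\|_1\lesssim\eta$. Together with Step 1, the same argument gives $\mathbb E\|\Lambda_Q^<-Q^<\|_1\lesssim\eta$.

For $C$ large, each distance is at most $C\eta/4\le1/4$ with probability at least $0.9$. On that event the vector has mass at least $3/4$. Its normalization is within total variation $C\eta$ of a relabeling of $P$, respectively $Q$.

Give each entry $x$ an independent $\mathsf{Poi}(2nx)$ count. The numbers of process points with counts $k=1,2,\ldots$ are independent Poisson variables, with means $\Phi_\mu(k)$ or $\Phi_\nu(k)$. By (2), the laws of the two multisets of positive counts are within total variation $0.1$ when $C$ is large.

From such a multiset, form a sequence in uniformly random order, with distinct labels chosen uniformly from $\{1,\dots,M\}$. Take $M$ so large that the vector has more than $M$ entries with negligible probability. Outside that event, we may regard all its entries as labeled before sampling. Given the labeled vector, the sequence is an i.i.d. sample from its normalization, of independent Poisson length. When the mass is at least $3/4$, this length is at least $n$ with probability $1-o(1)$.

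Apply the assumed estimator to the first $n$ terms. In the first experiment its output is within $\epsilon$ of $F(P)$ with probability at least $0.8$. In the second it is within $\epsilon$ of $F(Q)$ with probability at least $0.8$. The output laws differ by at most $0.1$, so the two balls intersect. ∎

## Appendix B. Minimax Lower Bound

We construct pairs of monotone functions and round them to distributions.

Let $G_\pm$ be bounded, nonnegative and nonincreasing, with a common integral at most one. Suppose that outside an interval of length $w$ they agree and take integer values. Each $\lfloor G_\pm\rfloor$ equals $G_V$ almost everywhere for some vector $V$. Appending one entry to make the mass one gives distributions $P_\pm$. Then
$$G_{P_+}-G_{P_-}=G_+-G_-+E_1+E_2,\tag{3}$$
where each $E_j$ is bounded by one and supported on an interval of length at most $w$. The term $E_1$ comes from the fractional parts, and $E_2$ from the appended entries.

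### B.1 Lower Bound from the Corrupted Mass

Take $P=(1,0,\dots,0)$ and $Q=\big(1-\frac\eta4,\frac{\eta}{4(S-1)},\dots,\frac\eta{4(S-1)}\big)$. Then $d_n(P,Q)\le\|P^<-Q^<\|_1=\eta/2$. Lemma 2 gives lower bounds of order $\eta$, $\eta\ln(S/\eta)$ and $S^{1-\alpha}\eta^\alpha$ for the sorted distribution, entropy and power sum respectively.

### B.2 Lower Bound for the Sorted Distribution

Let $K$ be even, let $1\le r\le K/2$ be an integer, and let $0<w\le b$. The Jackson kernel
$$J(\theta)=\frac3{r(2r^2+1)}\left(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\right)^4$$
has degree $2r-2$ and mean one. It satisfies $J(0)\ge r$, and $J(\theta)\gtrsim r$ for $|\theta|\le\pi/r$. The mean of $J(\theta)\sin^2(\theta/2)$ is $3/(4r^2+2)\le r^{-2}$.

For $-2K<j\le2K$, put $\theta_j=\pi j/(2K)$ and $x_j=b-w+w\sin^2(\theta_j/2)$. Define
$$\mu_+=\frac1{2K}\sum_{j\text{ even}}J(\theta_j)\delta_{x_j},\qquad\mu_-=\frac1{2K}\sum_{j\text{ odd}}J(\theta_j)\delta_{x_j}.$$
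Both grids integrate trigonometric polynomials of degree below $2K$ exactly. So $\mu_\pm$ are probability measures with the same first $K$ moments, and their mean is at most $b-w+w/r^2$.

Set $G_\pm(x)=(S-1)\mu_\pm((x,\infty))$ and $D=G_+-G_-$. Then $D$ is supported on $[b-w,b]$, and its moments of order below $K$ vanish.

For odd $1\le j\le K/r$, the point $x_j$ has $\mu_-$-mass $\gtrsim r/K$. Its distance from the support of $\mu_+$ is $\gtrsim wj/K^2$. Since $\|D\|_1/(S-1)$ is the Wasserstein distance between $\mu_+$ and $\mu_-$, summing over $j$ gives
$$\|D\|_1\gtrsim\frac{Sw}{rK}.\tag{4}$$

We now prove the lower bound in Theorem 1. The risk is monotone in $S$, and the claimed rate has order one at $S=n^2$, so assume $S\le n^2$. Let $L=\ln(e+S/(n\eta^2))$, and let $K$ be the smallest even integer with $K\ge8L$. Then $K\lesssim\ln n$. Use the construction with $S'=S\wedge\lfloor nK/4\rfloor$ in place of $S$, and choose the parameters as follows.

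- If $S'K\le n$, take $r=1$, $b=1/S'$ and $w=\sqrt{K/(20nS')}$.
- If $S'K>n$, take $r=\lceil\sqrt{S'K/n}\,\rceil\le K/2$ and $b=w=K/(20n)$.

In both cases $\int G_\pm\le1$ and $nw^2=bK/20$. Also $w\le\eta/8$ for large $n$. Moreover,
$$\sqrt{S'/(nK)}\lesssim\|D\|_1\le\sqrt{KS'/n}\le\sqrt K\,e^{L/2}\eta.$$
The first inequality is (4). The second follows from $\|D\|_1\le S'w$ in the first case, and from $\int G_\pm\le1/20$ in the second.

Lemma 7 with $\gamma=1/2$, together with (3), yields
$$d_n(P_+,P_-)\le2^{-K}\sqrt K\,e^{L/2}\eta+2w\le\eta/2.$$
On the other hand, $\|P_+^<-P_-^<\|_1\ge\|D\|_1-2w$. Apply Lemma 2, and absorb the term $2w$ into the bound of Section B.1. Since $\sqrt{S'/(nK)}\asymp1\wedge\sqrt{S/(nL)}$, Theorem 1 follows. ∎

### B.3 Lower Bound for Entropy and Power Sums

Now let $L=\ln(e+S/(n\eta))$. The hypothesis of Theorem 4 implies $S\le nL$. Use the same construction with $K$ the smallest even integer at least $8L$, with $r=K/2$, and with $b=w=K/(20n)$.

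Then $\int G_\pm\le S/(5nK)\le1$ and $\|D\|_1\le\eta e^L$. Lemma 7 and (3) again give $d_n(P_+,P_-)\le\eta/2$.

For $u>0$, put $I(u)=\int(x+u)^{-1}d(\mu_+-\mu_-)$. As a function of $x=w\sin^2(\theta/2)$, the kernel $J$ is a polynomial $q(x)$ of degree below $K$, and it is the square of a real polynomial. The alternating sum over the grid annihilates $(q(x)-q(-u))/(x+u)$. Therefore
$$I(u)=\frac{q(-u)}{2K}\sum_j\frac{(-1)^j}{x_j+u}\ge0.$$
To see the sign, note that $(x+u)^{-1}$ is a positive multiple of a Poisson kernel in $\theta$. Its Fourier coefficients are positive, and the alternating sum selects those with index congruent to $2K$ modulo $4K$.

Furthermore, $\mu_+(\{0\})\ge1/4$, while $\mu_-$ is supported on $[x_1,w]$ with $x_1\asymp1/(nK)$. Hence
$$I(u)\ge\frac1{4u}-\frac1{x_1}\ge\frac1{8u}\qquad\text{for }u\le x_1/8.$$
We use the representations
$$x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{x\,u^{\alpha-1}}{x+u}\,du,\qquad x\ln x=\int_0^\infty\Big(\frac x{1+u}-\frac x{x+u}\Big)du.$$
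They show that the integral of $x^\alpha$, or of $x\ln x$ when $\alpha=1$, against $\mu_+-\mu_-$ has absolute value of order
$$\int_0^\infty u^\alpha I(u)\,du\gtrsim x_1^\alpha.$$
Before rounding, the functionals therefore differ by $\gtrsim S/(nL)^\alpha$.

By (3), rounding changes this difference by $O(w^\alpha)$ for $F_\alpha$ and by $O(w\ln(1/w))$ for $H$. Both changes are dominated by the bounds of Section B.1. Lemma 2 completes the proof of Theorem 4. ∎

### B.4 The Worst-Case Example: Proof of Theorem 5(b)

By choosing $c$ small, we may assume that $\eta$ is small and $n$ is large in terms of $A$. Let
$$m=\frac{n\ln n}8,\qquad g(x)=xe^{-nx/4}\cos\sqrt{mx},\qquad F(P)=\sum_ig(p_i).$$

**The oblivious problem is easy.** The function $g(x)/x$ is bounded by one and is $m$-Lipschitz. Hence
$$|g(y)-g(x)|\le2|y-x|\qquad\text{for }0\le x\le1/m\text{ and all }y\ge0.$$
If $\max_ip_i\le1/m$, an oblivious adversary of rate $A\eta$ therefore changes $F$ by at most $4A\eta$.

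Lemma 3, with $n/4$ in place of $n$, gives $\cos\sqrt{mx}=\sum_ka_k\mathsf{poi}_k(nx/4)$ with $|a_k|\le2n^{1/8}$. It follows that
$$g(x)=\sum_{k\ge1}h_k\mathsf{poi}_k(nx/2),\qquad h_k=\frac2n\,k\,2^{1-k}a_{k-1},\qquad|h_k|\le4n^{-7/8}.$$
Set $h_0=0$. For a sample of size $\mathsf{Poi}(n/2)$ from any $P'$, the statistic $\sum_ih_{X_i}$ is unbiased for $F(P')$. Its variance is at most $8n^{-3/4}=o(\eta^2)$. The Poisson sample size exceeds $n$ with probability $o(1)$. Thus $n$ samples estimate $F(P)$ within $5A\eta$ with probability at least $0.9$.

**A pair that the adaptive adversary can confuse.** Fix $R=R(A)$ with $\sqrt R\ge500A$ and $\cos\sqrt R=0$. Put $x_*=R/m$. For large $n$,
$$|g'(x_*)|=\tfrac12\sqrt R\,e^{-nx_*/4}\ge125A.$$
Let $\ell_j$ be the Legendre polynomials on $[0,1]$, normalized by $\ell_j(1)=1$. Put
$$\mathcal K(s)=\sum_{j<K}(2j+1)\ell_j(R)\ell_j(s).$$
Then $\int_0^1\mathcal Kq=q(R)$ for every polynomial $q$ of degree below $K$. On $[0,1]$ we have $|\ell_j|\le1$ and $|\ell_j'|\le j(j+1)$, and also $|\ell_j(R)|\le(8R)^j$. So there is $B=B(R)\ge2$ such that $|\mathcal K|+|\mathcal K'|\le B^K$ on $[0,1]$, for all $K$.

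Choose $K=\lfloor\ln(1/\eta)/\ln B\rfloor$, so that $\eta B^K\le1$. On $[0,1/m]$ define
$$G_-(x)=m\big(\tfrac32-mx\big),\qquad G_+(x)=\big(1-\tfrac\eta{10}\big)G_-(x)+\tfrac\eta{10}\,m\mathcal K(mx),$$
and set both functions to zero elsewhere. They are nonnegative and nonincreasing, with integral one. Rounding gives $P_\pm$ with all entries at most $1/m$. The errors in (3) are supported on $[0,1/m]$.

Consider the signed measure
$$\sigma(dx)=m\mathcal K(mx)\mathbf 1_{[0,1/m]}(x)\,dx-\delta_{x_*}(dx).$$
It has total variation norm at most $2B^K$, and its moments of order below $K$ vanish. We have
$$G_+-G_-=\tfrac\eta{10}\,(\delta_{x_*}+\sigma-G_-).$$
Suppose $N\le mK/(5RB^2)$. Lemma 7 with $b=w=x_*$ and $\gamma=1/B$ gives $\|\Pi_N\sigma\|_1\le2$. Hence
$$d_N(P_+,P_-)\le\tfrac{4}{10}\eta+\tfrac2m\le\eta/2.$$
The permitted range includes all $n\le N\le cn\ln n\ln(1/\eta)$ when $c$ is small.

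It remains to separate the two values of $F$. The function $s\mapsto g'(s/m)$ is entire, and is bounded on each fixed disc uniformly in $n$. Its Taylor remainder of order $K$ on $[0,R]$ is therefore at most $C_R(2B)^{-K}$. So $|\int g'\,d\sigma|\le2C_R2^{-K}\le1$ for small $\eta$. Since $|g'|\le2$ on $[0,1/m]$,
$$|F(P_+)-F(P_-)|\ge\tfrac\eta{10}(125A-3)-\tfrac4m>11A\eta.$$
The estimator above thus distinguishes the pair against oblivious adversaries of rate $A\eta$. Since $\eta\ge20N^{-1/3}$, Lemma 2 shows that every test from $N$ samples errs with probability at least $1/4$ against some adaptive adversary of rate $\eta$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 6** ([F53]). *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $\mathcal L:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and concave in $x$ and convex in $y$, then $\inf_y\max_x\mathcal L=\max_x\inf_y\mathcal L$.*

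The next lemma is the standard moment-matching bound for Poisson mixtures (see [WY16, WY20]). We include a proof for signed measures.

**Lemma 7.** *Let $D$ be a finite signed measure on $[b-w,b]\subset[0,\infty)$ whose moments of orders $0,\dots,K-1$ vanish, where $K\ge1$. If $0<\gamma\le1/2$ and $nw^2\le\gamma^2bK/5$, then $\|\Pi_nD\|_1\le\gamma^K\|D\|_1$.*

*Proof.* We have the identity
$$\sum_k\frac{\mathsf{poi}_k(nx)\,\mathsf{poi}_k(nx')}{\mathsf{poi}_k(nb)}=e^{n(x-b)(x'-b)/b}.$$
Together with Cauchy–Schwarz and $j!\ge(j/e)^j$, it gives
$$\|\Pi_nD\|_1^2\le\sum_{j\ge K}\frac{(n/b)^j}{j!}\Big(\int(x-b)^jdD\Big)^2\le\|D\|_1^2\sum_{j\ge K}(e\gamma^2/5)^j\le\gamma^{2K}\|D\|_1^2.\qquad∎$$

## Appendix D. Proof of Main Lemmas

### D.1 Proof of Lemma 1

Changing the sample size to $\mathsf{Poi}(n)$ moves $T$ by at most $n^{-1/2}$ in expectation. We may therefore work with independent counts $X_i\sim\mathsf{Poi}(np_i)$, for which $\mathbb ET=\Pi_nG_P$.

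Put $V_k=\sum_i\mathbb P(X_i>k)\mathbb P(X_i\le k)$. The mean absolute deviation of $nT(k)$ is at most $\sqrt{V_k}\wedge2V_k$. For independent $X,X'\sim\mathsf{Poi}(\lambda)$, Cauchy–Schwarz gives
$$\sum_k\sqrt{k+1}\;\mathbb P(X'\le k<X)\le\mathbb E\big[\sqrt X\,(X-X')_+\big]\le\lambda.$$
Hence $\sum_k\sqrt{k+1}\,V_k\le n$.

The indices with $k+1\le n^{2/3}$ contribute at most $\sum\sqrt{V_k}\le\sqrt{2n^{4/3}}$, by Cauchy–Schwarz. The others contribute at most $\sum2V_k\le2n^{2/3}$. Divide by $n$ and use $\sqrt2+2+1<5$. ∎

### D.2 Proof of Lemma 2

Place $P$ and $Q$ on a common finite alphabet. Independently draw their sorted count vectors $a$ and $b$. The distance $\|a-b\|_1/n$ equals the $\ell_1$ distance between the corresponding vectors $T$. By Lemma 1,
$$\mathbb E\|a-b\|_1\le n\big(\eta/2+10n^{-1/3}\big)\le\eta n.$$
Form two sequences with counts $a$ and $b$ that differ in exactly $\|a-b\|_1/2$ positions. Apply to both the same uniform permutation of positions and the same uniform relabeling. This couples a sample from a randomly relabeled $P$ with a sample from a randomly relabeled $Q$. By Markov's inequality, they differ in at most $\eta n$ positions with probability at least $1/2$.

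Under $P$, the adversary draws the second sequence from its conditional law given the first, and substitutes it when the budget permits. Under $Q$, the adversary does nothing. The two observed laws are within total variation $1/2$, and Le Cam's two-point argument gives the claim. ∎

### D.3 Proof of Lemma 3

The function $V(t)=\mathbb EU(t+iY)$ is real, even and bounded by $\mathbb EB(Y)$. Let $Y'$ be an independent copy of $Y$. The law of $Y'+iY$ is rotation invariant, so the mean value property gives $U(t)=\mathbb EV(t+Y')$.

The variable $2n(\sqrt x+Y')^2$ is noncentral chi-square. It has the law of $\chi^2_{2k+1}$ with $k\sim\mathsf{Poi}(nx)$. We may therefore take
$$a_k=\mathbb E\,V\Big(\sqrt{\chi^2_{2k+1}/(2n)}\Big).\qquad∎$$

### D.4 Proof of Lemma 4

On $\mathbb R$, put $\rho_p(t)=|t|\mathbf 1(t^2<p)$ and $\rho_P(t)=\sum_i\rho_{p_i}(t)=|t|G_P(t^2)$. Then $\|\rho_P-\rho_Q\|_1=\|P^<-Q^<\|_1$. Let $\kappa$ be the probability density proportional to $\psi(\omega t)$, so that $\int|t|\kappa(t)\,dt\lesssim1/\omega$.

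Let $s$ be the sign of $(\rho_P-\rho_Q)*\kappa$. The function $U=s*\kappa$ is even and entire, with $|U(t+iy)|\lesssim e^{\omega|y|}$. Lemma 3 gives
$$\|(\rho_P-\rho_Q)*\kappa\|_1\lesssim E:=e^{\omega^2/(4n)}d_n(P,Q).\tag{5}$$
The function $\rho_p$ has integral $p$ and variation $4\sqrt p$. With $\zeta(t)=(1+\omega|t|)^{-1}$, it follows that
$$\|\rho_p-\rho_p*\kappa\|_1\lesssim p\wedge\frac{\sqrt p}\omega\asymp\int\rho_p\zeta.\tag{6}$$
Thus $\|\rho_P-\rho_Q\|_1\lesssim\int\rho_P\zeta+\int\rho_Q\zeta+E$.

To remove the term involving $Q$, note that $\zeta(t-t')/\zeta(t)$ lies between $(1+\omega|t'|)^{-1}$ and $1+\omega|t'|$. Hence $\zeta*\kappa\asymp\zeta$, and (5) gives
$$\int\rho_Q\zeta\asymp\int(\rho_Q*\kappa)\zeta\lesssim\int(\rho_P*\kappa)\zeta+E\asymp\int\rho_P\zeta+E.$$
This proves the lemma. ∎

We also record the variant used in Section A.3. For $t_0>0$,
$$\int_{|t|>t_0}|\rho_p-\rho_p*\kappa|\lesssim\frac p{\omega t_0}.$$
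If $\sqrt p\ge t_0/2$, this follows from (6). Otherwise it follows from Markov's inequality for $\kappa$. Summing over the entries and taking $\omega=\sqrt n$ in (5), we get
$$\int_{t_0^2}^\infty|G_P-G_Q|\lesssim d_n(P,Q)+\frac1{t_0\sqrt n}.\tag{7}$$

### D.5 Proof of Lemma 5

Put $\ell=\ln n$, $m=n\ell$ and $\lambda=\ln(1/\eta)$. Write $z=t+iy$, and define
$$u(z)=\frac{g(z^2/m)}{z^2/m},\qquad u_k(t)=\frac{f_k(t^2/m)}{t^2/m}\quad(k=1,2),$$
with $u_1(0)=-1$ and $u_2(0)=1$. On $\mathbb R$ we have $-1\le u_1\le u\le u_2\le1$.

The function $u$ is even and entire. Bounding its series term by term gives
$$|u(z)|\le2ne^{4y^2/\ell}.\tag{8}$$
For $0<a\le b$ we have $|f_k(a)/a-f_k(b)/b|\le2(b-a)/b$. Consequently,
$$|u_k(t)-u_k(j)|\le\frac{4|t-j|}{|j|}\qquad(t\in\mathbb R,\ j\in\mathbb Z\setminus\{0\}).\tag{9}$$

**Local pieces.** Let $\bar u=(u_1+u_2)/2$ and $c_j=\bar u(j)$. Call an integer $j$ *tight* if $|j|\le n$ and $|j|(u_2(j)-u_1(j))\le16$. In particular, $0$ is tight. Set $v_j=u$ if $j$ is tight, and $v_j\equiv c_j$ otherwise. By (9),
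$$u_1(t)\le v_j(t)\le u_2(t)\qquad\text{if }|j|\le n\text{ and }|t-j|\le2.\tag{10}$$
We claim that, for every $j$ and $z$,
$$|v_j(z)-c_j|+|v_j'(z)|+|c_j-\bar u(t)|\lesssim\frac{1+|t-j|}{1+|j|}\,e^{y^2}.\tag{11}$$
The last term is controlled by (9), or by $|\bar u|\le1$ when $j=0$. So only tight $j$ need an argument.

For tight $j$, the inequalities $u_1\le u\le u_2$ and (9) give
$$|u(t)-c_j|\le\frac{16(1+|t-j|)}{1+|j|}\qquad\text{for all real }t.$$
Consider $(u(z)-c_j)/(z-j+i)$, which is bounded on the strip $0\le y\le\ell$. On the lower edge its modulus is $O(1/(1+|j|))$. On the upper edge it is at most $6e^{6\ell}/(1+|j|)$, by (8) and $|j|\le n$. The three-lines theorem bounds it by $O(e^{6y}/(1+|j|))$ throughout the strip.

For $y\ge\ell$, (8) directly gives $|u(z)-c_j|\le6e^{2y+4y^2/\ell}/(1+|j|)$. Using $\ell\ge16$ and conjugation symmetry, we obtain
$$|u(z)-c_j|\lesssim\frac{1+|t-j|}{1+|j|}\,e^{y^2/2}\qquad(z\in\mathbb C).$$
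Cauchy's estimate on unit circles now proves (11).

**Gluing.** Let $\phi$ be the density of $\mathcal N(0,1/(2\lambda))$, extended to $\mathbb C$. Define
$$\chi_j(z)=\int(1-|s-j|)_+\,\phi(z-s)\,ds,\qquad v=\sum_{j\in\mathbb Z}\chi_jv_j.$$
The functions $\chi_j$ sum to one. On $\mathbb R$ they are nonnegative, and the Gaussian tail bound gives $\sum_{j:|t-j|>2}\chi_j(t)\le\eta$. Since $\sqrt m+2\le n$, (10) implies
$$u_1(t)-2\eta\le v(t)\le u_2(t)+2\eta\qquad(|t|\le\sqrt m).\tag{12}$$

We have $|\phi(t+iy)|=\phi(t)e^{\lambda y^2}$. Placing the derivative on the tent function therefore gives
$$|\chi_j(z)|+|\chi_j'(z)|\lesssim e^{-|t-j|}e^{\lambda y^2}.$$
In particular, $v$ is even and entire. Since $\sum_j\chi_j'=0$,
$$v'(z)=\sum_j\chi_j(z)v_j'(z)+\sum_j\chi_j'(z)\big(v_j(z)-\bar u(t)\big).$$
Combine this with (11) and the inequality $1+|t|\le(1+|j|)(1+|t-j|)$. The even entire function $W(z)=v(z)+\frac z2v'(z)$ then satisfies
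$$|W(t+iy)|\lesssim(1+|y|)\,e^{(1+\lambda)y^2}\lesssim e^{2\lambda y^2}.$$

**Conclusion.** Put $\tilde g(x)=x\,v(\sqrt{mx})$, so that $\tilde g'(x)=W(\sqrt{mx})$. Apply Lemma 3 at sample size $N$ to $U(z)=W(\sqrt m\,z)$. Since $N\ge4m\lambda$,
$$\mathbb E\,e^{2m\lambda Y^2}=(1-2m\lambda/N)^{-1/2}\le\sqrt2.$$
Together with (12), this gives
$$\sum_if_1(p_i)-\sum_if_2(q_i)\le\int(G_P-G_Q)\,\tilde g'+4\eta\lesssim d_N(P,Q)+\eta.\qquad∎$$
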